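\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Is the Spectral Norm Too Pessimistic for Muon?\\
A Sharp Constant and a Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon's polar update is optimal when curvature is charged on the worst unit input. A training loss, however, sees only $N$ inputs, and on these an update can be smaller than its spectral norm by a factor of order $\sqrt{n/\log N}$. We study the minimax curvature model in which the adversary may use only the samples that produce the gradient. For an $m\times n$ layer with $m\ge n$ and bounded aspect ratio, we take the inputs and the backpropagated directions to be independent and isotropic. The coefficients of the samples are arbitrary and may depend on the data.

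We prove a sharp threshold at the number of parameters. If $N\le(1-\delta)mn$, the polar update achieves a width-independent fraction of the best possible descent, simultaneously for every gradient the samples can generate. For square layers with $n\ll N\ll n^2$, the worst-case fraction converges to exactly $8/(3\pi)\approx0.849$. Gradient descent, and every positive power of the singular values, loses a polynomial factor. If $N\ge mn$ and $\log N=o(n)$, no deterministic rule that sees only the gradient keeps a positive fraction. These conclusions hold for every radial law and every convex nondecreasing curvature profile. For fixed coefficients we also prove a finite-width guarantee for every input distribution and every sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Muon moves a weight matrix along an approximation of the polar factor $P$ of its gradient or momentum $G\in\R^{m\times n}$ \cite{jordan}, and it has been used to train large language models \cite{liu}. The usual explanation has two steps. The spectral norm of an update bounds the change in the layer's output on every unit input \cite{yang}, and $P$ is the steepest direction for that norm \cite{bernstein}.

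Su \cite{su} sought an explanation through curvature. His Isotropic Curvature Model charges an update $Q$ the average of $H(\|Q\zeta\|_2)$ over uniform unit inputs $\zeta$, and a large enough kink in $H$ makes a multiple of $P$ optimal. Xu \cite{xu} showed that an atomless random input radius destroys this exact optimality unless the spectrum of $G$ is already flat. Zeng \cite{zeng} showed that the kink must typically be exponentially large in the width, and computed the gain lost by the polar step at smaller slopes. Xu recovered $P$ for all full-rank gradients by letting an adversary choose the law of $\zeta$ among all laws on the sphere. That choice produces the spectral norm, and smaller ambiguity sets were left open.

An adversary with the whole sphere can penalize inputs that never occur. The training loss depends on a layer only through its outputs on the training inputs, and fewer than exponentially many inputs are nearly orthogonal to most directions. The minimax explanation is therefore convincing only if it survives restriction to the data.

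\begin{quote}
\textbf{Question 1: Polar optimality on the data.}
If curvature is charged only on the training inputs, how much of the best possible descent does the polar update achieve?
\end{quote}

For a gradient chosen without reference to the inputs, the fraction can tend to zero. But a gradient is a combination $\sum_{i\le N}p_iy_ix_i^\top$ of rank-one matrices built from the same inputs $x_i$. For isotropic samples we show that this constraint restores near-optimality for all coefficients $p$ as long as $N/(mn)$ stays below one. It stops doing so when $N/(mn)$ reaches one.

\begin{quote}
\textbf{Question 2: The need for orthogonalization.}
Could a milder transformation of the spectrum give the same guarantee? Could another rule pass the threshold?
\end{quote}

We show that a fixed monotone map of the normalized spectrum must lift singular values of relative size $O(1/n)$ to a constant. Beyond the threshold, every deterministic function of the gradient fails.

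The idea that the spectral norm is relevant because updates align with their inputs is due to Yang, Simon and Bernstein \cite{yang}, who use it to derive scaling rules in the width. Our comparison is with the best of all updates, and the sample size may be quadratic in the width. Davis and Drusvyatskiy \cite{davis} compare the descent guarantees of spectral and Euclidean steps through the stable rank of the activations. Kim et al.\ \cite{kim} use isotropic pairs $(x_i,y_i)$ as we do. For associative memory with power-law frequencies, they show that one step of a stabilized Muon matches the recovery rate of Newton's method up to logarithms. Zeng \cite{zeng}, who works with a fixed gradient, also considers finite input samples in an appendix. We know of no earlier guarantee of this kind that is uniform over the gradients generated by a sample.

\paragraph{Contributions.}
\begin{enumerate}
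\item \textbf{A guarantee for every input law.} For fixed coefficients, the ratio of the expected polar descent to the expected optimal descent is at least the normalized expected nuclear norm of a gradient built from $n$ equally weighted samples (Theorem~\ref{thm:fixed}).
\item \textbf{The sharp constant.} For square layers, the worst-case efficiency over all gradients tends to $8/(3\pi)$ when $n\ll N\ll n^2$, and to $3/4$ when $N=n$ (Theorem~\ref{thm:constant}).
\item \textbf{The sharp threshold.} The worst-case efficiency stays bounded below for $N\le(1-\delta)mn$ and vanishes at $N=mn$ (Theorem~\ref{thm:threshold}).
\item \textbf{Lower bounds for other rules.} Power maps of the spectrum lose polynomial factors at every sample size, and every deterministic gradient-only rule does so at the threshold (Theorem~\ref{thm:necessity}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:model} defines the model. Sections~\ref{sec:results} and~\ref{sec:necessity} answer the two questions. Section~\ref{sec:proofs} contains all proofs, and Section~\ref{sec:discussion} discusses the assumptions and what remains open.

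\section{The Sample Minimax Model}\label{sec:model}

\subsection{Why the Spectrum Does Not Decide}

Let $x_1,\dots,x_N$ be independent and uniform on $\mathbb S^{n-1}$. Fix unit vectors $u,v$, and allow all updates with $\max_i\|Qx_i\|_2\le1$. With high probability $\max_i|\langle v,x_i\rangle|\le C\sqrt{\log N/n}$. For $G=uv^\top$, an allowed multiple of $G$ therefore achieves $\langle G,Q\rangle\ge c\sqrt{n/\log N}$. For $G=ux_1^\top$, no allowed update achieves more than $1$. Under the constraint $\|Q\|_\op\le1$, the optimum is $1$ in both cases.

The two gradients have the same singular values. Whether the spectral norm is wasteful thus depends on the position of the gradient relative to the inputs, and we must model the two together.

\subsection{Formulation and Assumptions}

Backpropagation writes the gradient of a linear layer as
\[
G(p)=\sum_{i=1}^Np_i\,y_ix_i^\top,\qquad p\in\R^N.
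\]
Here $x_i$ is an input direction and $y_i$ is a backpropagated direction. For a network with scalar output, $y_i$ is the derivative of the $i$th prediction with respect to the layer's output. The coefficient $p_i$ is then the product of the sample weight, the loss derivative and the input radius. The space $\mathcal G=\{G(p):p\in\R^N\}$ contains the gradients for all labels, losses, frequencies and minibatches of these samples, and all their linear combinations.

Let $H$ be convex and nondecreasing, let $R\ge0$ be a random radius, and assume that $\overline H_R(t)=\E H(Rt)$ is finite. We restrict the adversary in the minimax model of \cite{xu} to laws on $\X=\{x_1,\dots,x_N\}$:
\[
J_\X(Q;G)=-\langle G,Q\rangle+\sup_{\nu\in\mathcal P(\X)}\E_{\zeta\sim\nu}\overline H_R(\|Q\zeta\|_2)
=-\langle G,Q\rangle+\overline H_R(\|Q\|_\X),
\]
where $\|Q\|_\X=\max_i\|Qx_i\|_2$. Define the \emph{optimal descent} and the \emph{efficiency} of an update by
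\[
V(G)=\sup_{\|Q\|_\X\le1}\langle G,Q\rangle,\qquad
e(Q;G)=\frac{\langle G,Q\rangle}{\|Q\|_\X\,V(G)},\qquad e(0;G)=0.
\]
The function $V$ is a norm on the matrices $\sum_ib_ix_i^\top$, and
\begin{equation}\label{eq:basic}
\|G\|_*\le V(G),\qquad V\Big(\sum_ib_ix_i^\top\Big)\le\sum_i\|b_i\|_2.
\end{equation}

Efficiency governs the gain for every $H$ and $R$. With $\Psi(s)=\sup_{t\ge0}[st-\overline H_R(t)+\overline H_R(0)]$, the largest decrease of $J_\X$ is $\Psi(V(G))$, and the largest decrease on the ray through $Q$ is $\Psi(e(Q;G)V(G))$. For a quadratic profile their ratio is $e(Q;G)^2$.

A polar factor satisfies $P^\top P=I_n$ and $\langle G,P\rangle=\|G\|_*$. The worst-case efficiency of the polar update is therefore
\[
\mathcal E=\min_{0\ne G\in\mathcal G}\frac{\|G\|_*}{V(G)}.
\]
The minimum is taken after the samples are drawn, and the competing update knows the samples. Under the assumptions below, full-rank matrices are almost surely dense in $\mathcal G$, so restricting to them gives the same infimum.

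\paragraph{Standing assumptions.}
We take $n\le m\le\Lambda n$ and $N\ge n$. All $x_i$ and $y_i$ are independent, $y_i\sim\mathcal N(0,I_m/m)$, and $x_i$ is uniform on $\mathbb S^{n-1}$ except in Theorem~\ref{thm:fixed}. The lengths of the $y_i$ do not affect $\mathcal E$. Limits are as $n\to\infty$, and ``with high probability'' means with probability tending to one. Constants $c,C>0$ depend only on $\Lambda$ unless stated otherwise.

\section{The Efficiency of the Polar Update}\label{sec:results}

\subsection{Fixed Coefficients and Arbitrary Input Laws}\label{sec:fixed}

Both $\|G(p)\|_*$ and $V(G(p))$ are controlled by the interpolation norm
\[
K(p)=\min_{p=h+t}\big(\|h\|_1+\sqrt n\,\|t\|_2\big)
=\max\{\langle p,a\rangle:\|a\|_\infty\le1,\ \|a\|_2^2\le n\}.
\]
Norms of this type are familiar from Rademacher sums \cite{montgomery} and sums of free random variables \cite{sukochev}. Write $\mathbf 1_k$ for the vector with $k$ ones followed by zeros.

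\begin{theorem}[Fixed coefficients]\label{thm:fixed}
Let the $x_i$ have any common law on $\mathbb S^{n-1}$, and put $\gamma=\E\|G(\mathbf 1_n)\|_*/n$. For every $N\ge n$ and every deterministic $p\in\R^N$,
\[
\gamma K(p)\le\E\|G(p)\|_*\le\E V(G(p))\le K(p).
\]
If $\E x_1x_1^\top=I_n/n$, then $\gamma\ge1/2$.
\end{theorem}

In particular $\E\|G(p)\|_*\ge\gamma\,\E V(G(p))$, however unbalanced the coefficients are. The constant is essentially exact. If $N=n$ and the inputs are linearly independent, then $V(G(\mathbf 1_n))=\sum_i\|y_i\|_2$, whose mean is $n(1-O(1/m))$.

\subsection{The Sharp Constant over All Gradients}\label{sec:constant}

Residuals depend on the data, so we need guarantees that hold for all $p$ at once. Put $c_\star=8/(3\pi)$.

\begin{theorem}[Sharp constant]\label{thm:constant}
Suppose that $N/(mn)\to0$.
\begin{enumerate}
\item[(a)] If $N/n\to\infty$, then $\mathcal E\ge c_\star-o(1)$ with high probability. If also $m/n\to1$, then
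\[
\mathcal E\longrightarrow\frac{8}{3\pi}\quad\text{in probability}.
\]
\item[(b)] Without the assumption $N/n\to\infty$, we have $\mathcal E\ge3/4-o(1)$ with high probability. If $N=m=n$, then $\mathcal E\to3/4$ in probability.
\end{enumerate}
\end{theorem}

In the regime of (a), solving the constrained problem exactly, with access to every input, improves on the polar update by a factor of at most $3\pi/8+o(1)\approx1.18$. The number $c_\star$ is the mean of the quarter-circle law, and it also governs orthogonal rounding in the little Grothendieck problem \cite{bks}. Equal coefficients attain it. The content of (a) is that no other coefficients do worse.

The estimates also apply to an average of the curvature cost, provided that it is taken over the samples that form the gradient.

\begin{corollary}[Average curvature]\label{cor:average}
Suppose that $N/(mn)\to0$. With high probability the following holds for every probability vector $\pi$, every $G=G(p)$ with $|p_i|=\pi_i$, and every $k\le n$. For each $Q$ with $\langle G,Q\rangle\ge0$ there is a polar step $tP$ with
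\[
\sum_i\pi_i\overline H_R(\|tPx_i\|_2)\le\sum_i\pi_i\overline H_R(\|Qx_i\|_2),\qquad
\langle G,tP\rangle\ge\Big(\frac{\pi_{[k]}}{\sqrt{1+3k/n}}-o(1)\Big)\langle G,Q\rangle,
\]
where $\pi_{[k]}$ is the sum of the $k$ largest weights.
\end{corollary}

For Zipf weights $\pi_i\propto i^{-a}$, take $k=\lceil n/\log n\rceil$. The factor tends to $1$ if $a>1$, and it is at least $1/2-o(1)$ if $a=1$. No kink or radial atom is needed.

\subsection{The Threshold at the Number of Parameters}\label{sec:threshold}

\begin{theorem}[Sharp threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\delta\in(0,1)$. If $N\le(1-\delta)mn$, then $\mathcal E\ge c^{1/\delta}$ with high probability.
\item[(b)] For every $N\ge n$, with high probability,
\[
\mathcal E\le\sqrt{\Big(1-\frac N{mn}\Big)_+}+C\sqrt{\frac{\log N}n}.
\]
\end{enumerate}
\end{theorem}

For $\log N=o(n)$, the worst-case efficiency is thus bounded away from zero with high probability if and only if $\limsup N/(mn)<1$. Theorem~\ref{thm:fixed} has no restriction on $N$, so the loss above the threshold comes from coefficients that are correlated with the samples.

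To prove (a) we show that $\|G(p)\|_*$ and $K(p)$ are equivalent on all of $\R^N$. This is an analogue of Kashin's theorem \cite{kashin} for spans of random rank-one matrices. It uses volume estimates in the spirit of \cite{szarek} and the compressible--incompressible decomposition of \cite{rv}. The quotient property of rank-one measurements in \cite{kkm} is a related lower bound for the operator norm.

\section{The Necessity of Orthogonalization}\label{sec:necessity}

Let $\varphi:[0,1]\to[0,1]$ be nondecreasing with $\varphi(1)=1$. For a full-rank $G=\sum_j\sigma_ju_jv_j^\top$ with $\sigma_1\ge\dots\ge\sigma_n$, put $Q_\varphi(G)=\sum_j\varphi(\sigma_j/\sigma_1)u_jv_j^\top$.

\begin{theorem}[Limits of other rules]\label{thm:necessity}
\leavevmode
\begin{enumerate}
\item[(a)] Let $N\ge n$. With high probability, for every $\varphi$ and every $s\in(0,1/3]$, some full-rank $G\in\mathcal G$ has
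\[
e(Q_\varphi(G);G)\le C\Big(\varphi(s)+\frac1{sn}\Big).
\]
\item[(b)] Let $N\ge mn$, and let $\mathcal A:\R^{m\times n}\to\R^{m\times n}$ be any map fixed before the samples are drawn. With high probability, some full-rank $G\in\mathcal G$ has
\[
e(\mathcal A(G);G)\le C\Big(\frac{\log N}{n}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

For $\varphi(s)=s^\theta$ with fixed $\theta>0$, part (a) bounds the worst-case efficiency by $O(n^{-\theta/(1+\theta)})$. For gradient descent this is $O(n^{-1/2})$. Constant efficiency requires $\varphi$ to be bounded below at scale $1/n$.

That scale is also sufficient. Singular values below $\eps\sigma_1/n$ sum to at most $\eps\|G\|_*$, and $\|Q_\varphi(G)\|_\X\le1$. Hence $\varphi(\eps/n)\ge1-\eps$ implies $e(Q_\varphi(G);G)\ge(1-\eps)^2\mathcal E$ on $\mathcal G$, and the guarantees extend to approximate orthogonalization.

\section{Proofs}\label{sec:proofs}

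Write $M(p)=\E\|G(p)\|_*$ and $\Sigma_p=\sum_ip_i^2x_ix_i^\top$. Let $\Gamma$ be a standard Gaussian $m\times n$ matrix. Given the inputs,
\begin{equation}\label{eq:law}
G(p)\overset d=m^{-1/2}\,\Gamma\Sigma_p^{1/2}.
\end{equation}
The norms $M$ and $K$ are invariant under permutations, sign changes and padding by zeros. They are therefore nondecreasing in each $|p_i|$, and they do not increase when a block of entries is replaced by its average.

\subsection{Proofs for Section~\ref{sec:fixed}}

The first lemma replaces a long tail of coefficients by a short flat one.

\begin{lemma}[Compressing the tail]\label{lem:tail}
Let $p_1\ge\dots\ge p_N\ge0$, $p_0=\infty$ and $1\le r\le N$. There are $0\le k<r$ and $\tau\in[p_{k+1},p_k]$ with $(r-k)\tau^2=\sum_{i>k}p_i^2$. The vector $q=(p_1,\dots,p_k,\tau,\dots,\tau,0,\dots,0)$, with $r-k$ copies of $\tau$, satisfies $M(p)\ge M(q)$.
\end{lemma}

\begin{proof}
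Take the smallest $k$ with $(r-k)p_{k+1}^2\le\sum_{i>k}p_i^2$; the value $r-1$ qualifies. Then $\tau\ge p_{k+1}$. If $k\ge1$, failure of the condition at $k-1$ says that $p_k>\tau$. It follows that $(q_i^2)$ majorizes $(p_i^2)$. By \eqref{eq:law},
\[
M(p)=m^{-1/2}\,\E\tr(\Gamma\Sigma_p\Gamma^\top)^{1/2}.
\]
Since $A\mapsto\tr A^{1/2}$ is concave, this is a symmetric concave function of $(p_i^2)$. It is therefore Schur-concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We may assume that $p$ is nonnegative and sorted. Apply Lemma~\ref{lem:tail} with $r=n$. The vector $t_i=\min(p_i,\tau)$ has $\|t\|_2^2=n\tau^2$, so
\[
K(p)\le\sum_{i\le k}(p_i-\tau)+n\tau=\|q\|_1.
\]
Averaging the first $n$ entries of $q$ gives $M(p)\ge M(q)\ge\gamma\|q\|_1\ge\gamma K(p)$.

For the upper bound, condition on the inputs and work in their span. Choose $A$ in the convex hull of the $x_ix_i^\top$ to maximize $\log\det A$. Differentiating toward $x_ix_i^\top$ gives $x_i^\top A^{-1}x_i\le n$, as in \cite{kw}. If $\|Q\|_\X\le1$ then $\|QA^{1/2}\|_F\le1$, so $V(G)\le\|GA^{-1/2}\|_F$. For every $t\in\R^N$ we obtain
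\begin{equation}\label{eq:design}
\E_yV(G(t))\le\Big(\sum_it_i^2\,x_i^\top A^{-1}x_i\Big)^{1/2}\le\sqrt n\,\|t\|_2.
\end{equation}
Also $\E_yV(G(h))\le\|h\|_1$ by \eqref{eq:basic}. Hence $\E V(G(p))\le K(p)$.

Finally, suppose that $\E x_1x_1^\top=I_n/n$, and let $G=G(\mathbf 1_k)$ with $k\le n$. Then $\E\|G\|_F^2=k$, and \eqref{eq:law} gives
\[
\E\tr(G^\top G)^2=\Big(1+\frac1m\Big)\Big(k+\frac{k(k-1)}n\Big)+\frac{k^2}m\le k\Big(1+\frac{3k}n\Big).
\]
H\"older's inequality $\E\|G\|_F^2\le(\E\|G\|_*)^{2/3}(\E\tr(G^\top G)^2)^{1/3}$ yields
\begin{equation}\label{eq:moment}
M(\mathbf 1_k)\ge k\,(1+3k/n)^{-1/2}.
\end{equation}
Taking $k=n$ gives $\gamma\ge1/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:constant}}

We first make the estimates uniform in $p$. We then replace $K$ by a smaller norm that gives the exact constant.

We use concentration on Gaussian space and on products of spheres \cite{ledoux}. For $n\ge4$, an $L$-Lipschitz function of $(y_i)$, or of $(x_i)$, in the Euclidean metric deviates from its mean by more than $s$ with probability at most $2e^{-ns^2/(4L^2)}$. Suppose that replacing the $i$th pair changes a function $Z$ by at most $w_i\|y_ix_i^\top-y_i'x_i'^\top\|_*$. Then $Z$ is $\|w\|_2$-Lipschitz in $(y_i)$, and $\E_yZ$ is $\|w\|_2$-Lipschitz in $(x_i)$. Thus
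\begin{equation}\label{eq:conc}
\mathbb P(|Z-\E Z|>s)\le4\exp\big(-ns^2/(16\|w\|_2^2)\big).
\end{equation}
We also use two standard limits in probability \cite{vershynin}:
\begin{equation}\label{eq:standard}
\max_i\big|\|y_i\|_2-1\big|\to0\ \text{ if }N\le mn,\qquad
\Big\|\frac nN\sum_ix_ix_i^\top-I_n\Big\|_\op\to0\ \text{ if }N/n\to\infty.
\end{equation}
Put $\omega(a)=\sqrt{a\log(e/a)}$ for $0<a\le1$.

\begin{lemma}[Uniform bound on the optimal descent]\label{lem:upper}
Let $\alpha=N/(mn)\le1$. With high probability, $V(G(p))\le(1+C\omega(\alpha)+o(1))K(p)$ for all $p$.
\end{lemma}

\begin{proof}
Condition on the inputs. For a unit vector $t$, the variable $V(G(t))$ is $1$-Lipschitz in $(y_i)$ by \eqref{eq:basic}, and its mean is at most $\sqrt n$ by \eqref{eq:design}. Take an $(\alpha/2)$-net of the unit sphere with at most $(6/\alpha)^N$ points. A union bound with $s^2=8N\log(6/\alpha)/n$ gives $V(G(t))\le\sqrt n(1+C\omega(\alpha))$ on the net. The supremum of a seminorm on the sphere is at most $(1-\alpha/2)^{-1}$ times its maximum on the net, and $\alpha\le\omega(\alpha)$. Combine this with $V(G(h))\le\max_i\|y_i\|_2\|h\|_1$ and \eqref{eq:standard}.
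\end{proof}

Let $p_{>k}$ be $p$ with its $k$ largest entries in absolute value set to zero. If $p=h+t$, then $\|p_{>k}\|_2\le\|h_{>k}\|_2+\|t\|_2\le\|h\|_1/\sqrt k+\|t\|_2$. Together with $\|p\|_2\le\|h\|_1+\|t\|_2$, this gives
\begin{equation}\label{eq:tails}
\|p\|_2\le K(p),\qquad\sqrt k\,\|p_{>k}\|_2\le K(p)\quad(1\le k\le n).
\end{equation}

Large coefficients concentrate too weakly for a union bound over all $p$. In the next proof we reveal their samples first. The conditional mean does not depend on which samples carry the remaining coefficients, so few events need to be counted.

\begin{lemma}[Uniform concentration of the nuclear norm]\label{lem:uniform}
Let $n\le k\le N\le mn$ and $\kappa=k/(mn)$. With high probability, every $p$ with at most $k$ nonzero entries satisfies
\[
\big|\|G(p)\|_*-M(p)\big|\le C\big(\omega(\kappa)+n^{-1/5}\big)K(p).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: discretize.}
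The $k$-sparse vectors with $K(p)=1$ contain a $\kappa$-net in the norm $K$ of size at most $\binom Nk(3/\kappa)^k\le(e/\kappa)^{3k}$. Put $\theta=n^{-1/4}$. Keeping signs, round the absolute values of each net point down to the set
\[
\{0\}\cup\{(1-\theta)^l:\ l=0,1,\dots,\ (1-\theta)^l\ge\theta/N\}.
\]
For large $n$ this changes $p_i$ by at most $\theta|p_i|+2\theta/N$. The rounded points $q$ therefore have $K(q)\le1$ and approximate every $k$-sparse $p$ with $K(p)=1$ to within $\kappa+3\theta$. By Lemma~\ref{lem:upper} and $M\le K$, it suffices to bound $|\|G(q)\|_*-M(q)|$ at these points.

Call the multiset $\{|q_i|\}$ the profile of $q$. There are $O(n^{1/4}\log n)$ possible absolute values, so for large $n$ there are at most $e^{\sqrt n}$ profiles.

\emph{Step 2: reveal the samples in three groups.}
Let $A_1\subseteq A_2$ index the $\lceil\sqrt n\rceil$ and the $n$ largest entries of $|q|$, and put $A_0=\emptyset$ and $A_3=\{1,\dots,N\}$. Define
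\[
Z_j(q)=\E\big[\|G(q)\|_*\ \big|\ (x_i,y_i)_{i\in A_j}\big],\qquad D_j(q)=Z_j(q)-Z_{j-1}(q).
\]
Then $\|G(q)\|_*-M(q)=D_1+D_2+D_3$. Given the pairs in $A_{j-1}$, inequality \eqref{eq:conc} applies to $Z_j$ with weights $(|q_i|)_{i\in A_j\setminus A_{j-1}}$. By \eqref{eq:tails}, the squared norms of these weights are at most $1$, $n^{-1/2}$ and $n^{-1}$ for $j=1,2,3$.

The pairs are identically distributed and the $y_i$ are symmetric. For $j=1,2$, the random variable $D_j(q)$ is thus determined by the profile and by the ordered list of indices in $A_j$ with their signs. As $q$ varies there are at most $e^{\sqrt n}(2N)^{|A_j|}$ such variables. There are at most $(e/\kappa)^{3k}$ variables $D_3(q)$. Three union bounds give, for all $q$,
\[
|D_1|\le C\sqrt{\frac{\sqrt n\log n}n},\qquad
|D_2|\le C\sqrt{\frac{n\log n}{n^{3/2}}},\qquad
|D_3|\le C\sqrt{\frac{k\log(e/\kappa)}{n^2}}.
\]
The first two bounds are $O(n^{-1/5})$, and the third is $O(\omega(\kappa))$.
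\end{proof}

By passing to subsequences, we assume for the rest of this subsection that $n/m\to\beta\in(0,1]$. Define
\[
F_\beta(u)=\int_0^{\min(u,1)}\sqrt{(1-w)(1-\beta w)}\,dw,\qquad
g(\rho)=\frac2\pi\int_0^\infty F_1\Big(\frac\rho{1+s^2}\Big)ds.
\]
The function $F_1$ is concave, $F_1(0)=0$, and $F_\beta\ge F_1$.

\begin{lemma}[Coefficients with finitely many values]\label{lem:limit}
Fix $\rho_j>0$ and $v_j\ge0$ for $j\le J$. Let $p$ consist of $J$ blocks followed by zeros, the $j$th block having $(\rho_j+o(1))n$ entries equal to $v_j$. Then
\begin{equation}\label{eq:limit}
\frac{M(p)}n\to\frac2\pi\int_0^\infty F_\beta(\psi(s))\,ds,\qquad
\psi(s)=\sum_j\frac{\rho_jv_j^2}{v_j^2+s^2}.
\end{equation}
Moreover $g(1)=3/4$, and
\begin{equation}\label{eq:scalar}
g(\rho)\ge c_\star\sqrt{\rho-1/4}\qquad(\rho\ge1/2).
\end{equation}
\end{lemma}

\begin{proof}
Rescaling each $x_i$ to have law $\mathcal N(0,I_n/n)$ changes $M(p)$ by $O(\sqrt n)$, so we may take the inputs to be Gaussian.

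We use the Marchenko--Pastur theorem in the following form \cite{silverstein}. Let $A\succeq0$ be $k\times k$ with an almost surely convergent spectral distribution. Let $Z$ be an independent $k\times r$ matrix of independent $\mathcal N(0,1/r)$ entries, where $k/n$ and $r/n$ have positive finite limits. Then the spectral distribution of $Z^\top AZ$ converges almost surely. With $u_A(z)=\lim n^{-1}\tr A(A+z)^{-1}$ for $z>0$, the number $u=u_{Z^\top AZ}(z)$ satisfies
\[
u=u_A\Big(\frac z{1-u\lim(n/r)}\Big).
\]
Apply this with $A=\operatorname{diag}(p_i^2)$ on the blocks and $r=n$ to obtain $\Sigma_p$. Apply it again with $A=\Sigma_p$ and $r=m$ to obtain $GG^\top$, using \eqref{eq:law}. Then $u(t)=u_{GG^\top}(t^2)\in[0,1)$ solves
\[
u=\psi\Big(\frac t{\sqrt{(1-u)(1-\beta u)}}\Big).
\]
The right side is nonincreasing in $u$. For $w\in(0,1)$, it follows that $u(t)>w$ exactly when $\psi(t/F_\beta'(w))>w$. The set $\{t>0:u(t)>w\}$ therefore has length $F_\beta'(w)\,|\{s>0:\psi(s)>w\}|$. Integrating over $w$ gives $\int_0^\infty u(t)\,dt=\int_0^\infty F_\beta(\psi(s))\,ds$. Now \eqref{eq:limit} follows from $\sigma=\frac2\pi\int_0^\infty\sigma^2/(\sigma^2+t^2)\,dt$. The bound $\E\|G\|_F^2=O(n)$ supplies uniform integrability.

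For $\rho\le1$, direct integration gives $g(\rho)=\rho-\rho^2/4$. On $[1/2,1]$ the derivative of $g(\rho)^2/(\rho-1/4)$ has the sign of $(3\rho-2)(1-\rho)$. The minimum is at $\rho=2/3$ and equals $20/27>c_\star^2=0.7205\ldots$.

For $\rho\ge1$,
\[
g(\rho)=\frac2\pi\int_0^1(1-w)\sqrt{\rho/w-1}\,dw=c_\star\,\E\sqrt{\rho-W},
\]
where $W$ has density $\frac34(1-w)w^{-1/2}$ on $(0,1)$. Apply the reverse Minkowski inequality in $L^{1/2}$ to $(\rho-1)+(1-W)$. It gives $g(\rho)^2\ge c_\star^2(\rho-1)+9/16$. Since $c_\star^2<3/4$, this proves \eqref{eq:scalar}.
\end{proof}

The norm that gives the exact constant is
\[
T(p)=\inf_{\lambda>0}\Big[\frac{n\lambda}2+\sum_i\phi_\lambda(p_i)\Big],\qquad
\phi_\lambda(s)=\sqrt{\lambda^2+s^2}-\lambda.
\]
If $p$ has at most $n/2$ nonzero entries, then $T(p)=\|p\|_1$. Otherwise the minimizing $\lambda$ solves
\begin{equation}\label{eq:stationary}
\sum_i\Big(1-\frac\lambda{\sqrt{\lambda^2+p_i^2}}\Big)=\frac n2.
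\end{equation}
Put $\chi(a)=2-2\sqrt{1-a^2}$. Since $\phi_\lambda(s)=\max_{|a|\le1}[sa-\lambda\chi(a)/2]$,
\begin{equation}\label{eq:dual}
T(p)=\max\Big\{\langle p,a\rangle:\ \|a\|_\infty\le1,\ \sum_i\chi(a_i)\le n\Big\}.
\end{equation}
A maximizer is $a_i=\operatorname{sign}p_i$ in the first case and $a_i=p_i/\sqrt{\lambda^2+p_i^2}$ in the second. From $a^2\le\chi(a)\le2a^2$ we get $K/\sqrt2\le T\le K$.

\begin{lemma}[Sharp lower bound on the polar descent]\label{lem:sharplower}
Uniformly in $N$ and $p$, we have $M(p)\ge(c_\star-o(1))T(p)$.
\end{lemma}

\begin{proof}
Fix an integer $L\ge2$, and put $b=\lceil n/L\rceil$ and $r=L^2b\ge Ln$. We may assume that $p$ is nonnegative and sorted, and that $N\ge r$.

\emph{Step 1: shorten the support.}
If $p$ has at most $r$ nonzero entries, put $q=p$. Otherwise take $q$ and $\tau>0$ from Lemma~\ref{lem:tail}, and let $\lambda$ be optimal for $q$. Since $r$ entries of $q$ are at least $\tau$, equation \eqref{eq:stationary} gives $\lambda/\sqrt{\lambda^2+\tau^2}\ge1-1/(2L)$. Hence $\phi_\lambda(\tau)\ge(1-\frac1{2L})\tau^2/(2\lambda)$, whereas $\phi_\lambda(p_i)\le p_i^2/(2\lambda)$. In both cases $M(p)\ge M(q)$ and $T(q)\ge(1-\frac1{2L})T(p)$.

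\emph{Step 2: average over blocks.}
Let $\bar q$ be obtained by averaging $q$ over $L^2$ consecutive blocks of length $b$. Then $M(q)\ge M(\bar q)$. Let $a$ be the nonincreasing maximizer in \eqref{eq:dual} for $q$, and let $a'$ repeat the first entry of $a$ in each block. Each block of $a'$ after the first is dominated by the preceding block of $a$, so $\sum_i\chi(a_i')\le n+2b$. By convexity of $\chi$, the vector $na'/(n+2b)$ is feasible. Since $\langle\bar q,a'\rangle=\langle q,a'\rangle\ge T(q)$, we get $T(\bar q)\ge nT(q)/(n+2b)$.

\emph{Step 3: pass to the limit.}
Let $v_j$ be the block values of $\bar q$, scaled so that $\max_jv_j=1$. The convergence in \eqref{eq:limit}, with $\rho_j=1/L$, is uniform in such $v$, because the functions $v\mapsto M(\bar q)/n$ have a common Lipschitz constant. Also $T(\bar q)/n\ge1/(\sqrt2L)$.

Let $a_j$ now be the block values of the maximizer for $\bar q$. Omit blocks with $v_j=0$, and put $\chi_j=\chi(a_j)\in(0,2]$. Then $\sum_j\chi_j/L\le1$. By concavity and $F_1(0)=0$,
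\[
F_\beta(\psi(s))\ge\sum_j\frac{\chi_j}L\,F_1\Big(\frac1{\chi_j}\,\frac{v_j^2}{v_j^2+s^2}\Big).
\]
Integrate, and use \eqref{eq:scalar} with the identity $\chi_j-\chi_j^2/4=a_j^2$:
\[
\frac{M(\bar q)}n+o(1)\ge\sum_j\frac{\chi_jv_j}L\,g(1/\chi_j)\ge\frac{c_\star}L\sum_jv_ja_j=c_\star\frac{T(\bar q)}{bL}.
\]
Since $bL/n\to1$, the three steps give
\[
\liminf_n\ \inf_{N,\,p\ne0}\frac{M(p)}{T(p)}\ge c_\star\frac{1-1/(2L)}{1+2/L}.
\]
Let $L\to\infty$.
\end{proof}

\begin{lemma}[Sharp upper bound on the optimal descent]\label{lem:sharpupper}
If $N/n\to\infty$ and $N/(mn)\to0$, then with high probability $V(G(p))\le(1+o(1))T(p)$ for all $p$.
\end{lemma}

\begin{proof}
Fix $L\ge2$ and $\eps\in(0,1)$. For $t\in\R^N$ put
\[
\nu_i=\phi_1(t_i),\qquad\ell_i=\frac{\nu_i}{1+\nu_i},\qquad B(t)=\frac n2+\sum_i\nu_i,
\]
so that $t_i^2=\nu_i(\nu_i+2)$. Let $\mathcal T$ be the set of $t$ with $\|t\|_\infty\le L$ and $(1-1/L)n/2\le\sum_i\ell_i\le n/2$.

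\emph{Step 1: choose a certificate.}
For $t\in\mathcal T$, let $A=\frac12I_n+\sum_i\nu_ix_ix_i^\top$. By \eqref{eq:standard}, on a single event of high probability, $\|Q\|_\X\le1$ implies $\|Q\|_F^2\le(1+\eps)n$. It then implies $\|QA^{1/2}\|_F^2\le B(t)+\eps n$. Consequently
\begin{equation}\label{eq:certificate}
V(G(t))\le\tfrac12\|G(t)A^{-1/2}\|_F^2+\tfrac12\big(B(t)+\eps n\big).
\end{equation}

\emph{Step 2: bound its mean.}
Put $h_i=\nu_ix_i^\top A^{-1}x_i$ and
\[
f=\E_y\|G(t)A^{-1/2}\|_F^2=\sum_i(\nu_i+2)h_i,\qquad z=\frac{\E\tr A^{-1}+2}n.
\]
Let $A_i=A-\nu_ix_ix_i^\top$. Interlacing gives $\tr A_i^{-1}\le\tr A^{-1}+2$, so $\E x_i^\top A_i^{-1}x_i\le z$. The Sherman--Morrison formula and Jensen's inequality give $\E h_i\le\nu_iz/(1+\nu_iz)$. If $z\le1$, then
\[
\E f\le\sum_i(\nu_i+2)\ell_i=\sum_i(\nu_i+\ell_i)\le B(t).
\]
Suppose that $z>1$. Concavity in $z$ gives $\nu_i\E h_i\le\nu_i-\ell_i+(z-1)\ell_i^2$. The identity $\sum_ih_i=n-\frac12\tr A^{-1}$ gives $2\sum_i\E h_i=n-(z-1)n+2$. Since $\sum_i\ell_i^2\le n$, we obtain $\E f\le\sum_i(\nu_i-\ell_i)+n+2$. In both cases
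\[
\E f\le B(t)+\frac n{2L}+2.
\]

\emph{Step 3: make the bound uniform on $\mathcal T$.}
Let $W$ have rows $\sqrt{\nu_i}\,x_i^\top$, and put $\Pi=WA^{-1}W^\top$ and $D=\operatorname{diag}(\nu_i+2)$. As a function of an arbitrary matrix $W$, with $A=\frac12I_n+W^\top W$,
\[
f=\tr(D\Pi),\qquad\nabla_Wf=2(I-\Pi)DWA^{-1}.
\]
Here $0\preceq\Pi\preceq I$, $\nu_i\le L$ and $\|WA^{-1}\|_F^2\le n/2$. Thus $f$ is $C_L\sqrt n$-Lipschitz in $(x_i)$, and $f\le(L+2)n$. Given the inputs, $\|G(t)A^{-1/2}\|_F$ has mean at most $\sqrt f$. It is $\sqrt{L+2}$-Lipschitz in $(y_i)$, because $\Sigma_t\preceq(L+2)A$. Applying concentration twice gives
\[
\mathbb P\big(\|G(t)A^{-1/2}\|_F^2>\E f+2\eps n\big)\le4e^{-c_{L,\eps}n^2}.
\]

The set $\mathcal T$ lies in the Euclidean ball of radius $(L+2)\sqrt n$. For fixed $\eta>0$ it therefore contains an $\eta\sqrt n$-net of size $e^{O(N)}=e^{o(n^2)}$. On this ball $B$ is $C_L\sqrt n$-Lipschitz, since $|\phi_1'(s)|\le|s|$. By Lemma~\ref{lem:upper}, so is $V(G(\cdot))$ with high probability. Taking $\eta$ small and using \eqref{eq:certificate}, we find that with high probability
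\[
V(G(t))\le B(t)+(1/L+3\eps)n\qquad\text{for all }t\in\mathcal T.
\]

\emph{Step 4: remove the bound on the entries.}
If $p$ has at most $n/2$ nonzero entries, the claim follows from \eqref{eq:basic} and \eqref{eq:standard}. Otherwise scale $p$ so that $\lambda=1$ in \eqref{eq:stationary}. Then $T(p)=B(p)\ge n/2$. Let $t$ be $p$ clipped to $[-L,L]$. A clipped entry has $\ell_i\ge1-1/L$, so $t\in\mathcal T$. Since $\phi_1'\ge1-1/L$ on $[L,\infty)$, we have $B(t)+(1-1/L)\|p-t\|_1\le T(p)$. Therefore
\[
V(G(p))\le V(G(t))+(1+\eps)\|p-t\|_1\le\big(1+O(1/L+\eps)\big)T(p),
\]
with an absolute implied constant. As $L$ and $\eps$ were arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Lemma~\ref{lem:uniform} with $k=N$ gives $\|G(p)\|_*\ge M(p)-o(1)K(p)$ for all $p$.

(a) Since $K\le\sqrt2\,T$, Lemmas~\ref{lem:sharplower} and~\ref{lem:sharpupper} give
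\[
\|G(p)\|_*\ge(c_\star-o(1))T(p)\ge(c_\star-o(1))V(G(p)).
\]
For the converse, let $m/n\to1$ and $G=G(\mathbf 1_N)$. By \eqref{eq:law}, \eqref{eq:standard} and the quarter-circle law,
\[
\|G\|_*=(c_\star+o(1))\sqrt{nN},\qquad\|G\|_F^2=(1+o(1))N.
\]
Given the inputs, each $Gx_i$ is a centered Gaussian vector with covariance $(1+o(1))\frac N{nm}I_m$. A union bound gives $\|G\|_\X\le(1+o(1))\sqrt{N/n}$. Hence $V(G)\ge\|G\|_F^2/\|G\|_\X\ge(1-o(1))\sqrt{nN}$, and $\mathcal E\le c_\star+o(1)$.

(b) Lemma~\ref{lem:limit} gives $\gamma\ge g(1)-o(1)=3/4-o(1)$. The lower bound now follows from Theorem~\ref{thm:fixed} and Lemma~\ref{lem:upper}. If $N=m=n$, then $V(G(\mathbf 1_n))=\sum_i\|y_i\|_2=(1+o(1))n$. Lemmas~\ref{lem:uniform} and~\ref{lem:limit} give $\|G(\mathbf 1_n)\|_*=(3/4+o(1))n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Take $t=\sum_i\pi_i\|Qx_i\|_2$. The comparison of costs is Jensen's inequality, and $\langle G,Q\rangle\le(1+o(1))t$ by \eqref{eq:standard}. Since $K(p)\le1$, Lemma~\ref{lem:uniform} gives $\|G\|_*\ge M(\pi)-o(1)$. Keeping and averaging the $k$ largest weights gives $M(\pi)\ge\pi_{[k]}M(\mathbf 1_k)/k$. Apply \eqref{eq:moment} and $\langle G,tP\rangle=t\|G\|_*$.
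\end{proof}

\subsection{Proofs for Section~\ref{sec:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
By Lemma~\ref{lem:upper}, there is $C_1\ge1$ such that, for any $N\le mn$, with high probability
\begin{equation}\label{eq:lip}
\|G(p)\|_*\le V(G(p))\le C_1K(p)\qquad\text{for all }p.
\end{equation}
It suffices to prove $\|G(p)\|_*\ge c^{1/\delta}$ whenever $K(p)=1$. Adding samples strengthens this claim, so take $N=\lfloor(1-\delta)mn\rfloor$.

\emph{Step 1: coefficients close to a sparse vector.}
Put $k=\lceil\kappa N\rceil$ for a small constant $\kappa$ depending only on $\Lambda$. Lemma~\ref{lem:uniform} and $\gamma\ge1/2$ give $\|G(p)\|_*\ge K(p)/3$ for all $k$-sparse $p$. Choose $c_0>0$ with $(1-c_0)/3-C_1c_0\ge1/4$. If $K(p)=1$ and $\sqrt n\|p_{>k}\|_2\le c_0$, then \eqref{eq:lip} and the triangle inequality give $\|G(p)\|_*\ge1/4$. It remains to treat
\[
\mathcal S=\{p:\ K(p)=1,\ \sqrt n\,\|p_{>k}\|_2>c_0\}.
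\]

\emph{Step 2: bound the covariance from below.}
For a unit vector $v$, the density of $\langle x_1,v\rangle$ is at most $\sqrt{n/(2\pi)}$. The slab $|\langle x,v\rangle|\le\kappa/(2\sqrt n)$ thus has probability at most $\kappa/2$. Slabs have VC dimension $O(n)$, and $N/n\to\infty$. By the uniform law of large numbers \cite{vershynin}, with high probability every such slab contains at most $k$ inputs. On this event, for all $p\in\mathcal S$,
\[
\Sigma_p\succeq\frac{\kappa^2}{4n}\|p_{>k}\|_2^2\,I_n\succeq\frac{c_1^2}{n^2}I_n,\qquad c_1=\frac{\kappa c_0}2.
\]

\emph{Step 3: use all $mn$ Gaussian coordinates.}
Let $\mathcal B_*$ and $\mathcal B_F$ be the nuclear and Frobenius unit balls, and put $d=mn$. Urysohn's inequality \cite{pisier} and $\E\|\Gamma\|_\op\le2\sqrt m$ give
\[
\operatorname{vol}(\mathcal B_*)^{1/d}\le\operatorname{vol}(\mathcal B_F)^{1/d}\,\frac{\E\|\Gamma\|_\op}{\E\|\Gamma\|_F}\le\frac C{n\sqrt m}.
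\]
The density of $\Gamma$ is at most one, and $\|\Gamma\Sigma_p^{1/2}\|_*\ge(c_1/n)\|\Gamma\|_*$. For inputs as in Step 2 and fixed $p\in\mathcal S$, equation \eqref{eq:law} yields
\[
\mathbb P_y\big(\|G(p)\|_*\le(1+C_1)\eps\big)\le(C_2\eps)^{mn}\qquad(\eps>0),
\]
where $C_2\ge1$ depends only on $\Lambda$.

Take $\eps=(6C_2)^{-1/\delta}$. The set $\mathcal S$ contains an $\eps$-net in the norm $K$ with at most $(3/\eps)^N$ points. The probability that the last event occurs at some net point is at most
\[
(3/\eps)^N(C_2\eps)^{mn}\le(3C_2\eps^\delta)^{mn}=2^{-mn}.
\]
Otherwise \eqref{eq:lip} gives $\|G(p)\|_*\ge\eps$ throughout $\mathcal S$. Thus $\mathcal E\ge\eps/C_1\ge(6C_1C_2)^{-1/\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
A fixed nonzero linear functional vanishes on $y_ix_i^\top$ with probability zero. Hence $\dim\mathcal G=\min(N,mn)$ almost surely. Put $k=\lfloor(1-N/(mn))_+n\rfloor+1\le n$. The matrices supported on the first $k$ columns form a space of dimension $mk>mn-\dim\mathcal G$, so one of them is a nonzero $G\in\mathcal G$.

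Let $Q$ be obtained from $G$ by replacing its nonzero singular values with one. Then $\langle G,Q\rangle=\|G\|_*$, and $\|Qx_i\|_2$ is at most the norm of the first $k$ coordinates of $x_i$. Concentration and a union bound give
\[
\mathcal E\le\frac{\|G\|_*}{V(G)}\le\|Q\|_\X\le\sqrt{k/n}+C\sqrt{\log N/n}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:necessity}}

\begin{proof}[Proof of Theorem~\ref{thm:necessity}]
(a) Let $B=\sum_{i=2}^ny_ix_i^\top$. With high probability $0.9\le\|y_1\|_2\le1.1$, $\|B\|_\op\le5$ and $\|B\|_*\ge n/2$. The operator-norm bound holds because $B$ is a product of two random matrices of norm at most $2+o(1)$. The nuclear-norm bound follows from Lemmas~\ref{lem:uniform} and~\ref{lem:limit}, applied to the first $n$ samples.

Put $t=s/8$ and $G=y_1x_1^\top+tB$, which has full rank. Then $\sigma_2\le5t\le0.21$ and $0.69\le\|Gx_1\|_2\le\sigma_1\le1.31$, so $\sigma_2/\sigma_1\le s$. From $\|Gx_1\|_2\le\sigma_1|\langle v_1,x_1\rangle|+\sigma_2$ we get
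\[
\|Q_\varphi(G)\|_\X\ge|\langle v_1,x_1\rangle|\ge1/3.
\]
The claim now follows from
\[
\langle G,Q_\varphi(G)\rangle\le2+5tn\varphi(s),\qquad
V(G)\ge\|G\|_*\ge\max(0.69,\ tn/2-1.1)\ge tn/6.
\]

(b) Almost surely $\mathcal G=\R^{m\times n}$. Fix an $m\times n$ isometry $P_0$, put $\tau=(n/\log N)^{1/4}$, and for unit $v$ define
\[
G_v=P_0\Big(vv^\top+\frac\tau nI_n\Big).
\]
If $\mathcal A(G_v)=0$ for some $v$, we are done. Otherwise let $Q_v$ be the positive multiple of $\mathcal A(G_v)$ with $\|Q_v\|_F=\sqrt n$, and put $r_v=\|Q_vv\|_2$. These objects do not depend on the samples. We have $\langle G_v,Q_v\rangle\le r_v+\tau$. By \eqref{eq:standard}, with high probability $\|Q_v\|_\X\ge1/2$ for all $v$.

Suppose that $r_v\le\tau$ for some $v$, and fix this $v$. With high probability $\max_i|\langle v,x_i\rangle|\le C/\tau^2$. Testing against $P_0vv^\top$ gives $V(G_v)\ge\tau^2/C$, so $e(Q_v;G_v)\le4C/\tau$.

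Otherwise $r_v>\tau$ for every $v$, and we choose $v=x_1$. Then $\|Q_v\|_\X\ge r_v$ and $V(G_v)\ge\|G_v\|_*\ge\tau$, so $e(Q_v;G_v)\le2/\tau$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

The minimax explanation of Muon does not need an adversary on the whole sphere. When isotropic samples number at most a fixed fraction below one of the parameters, the samples themselves enforce the spectral geometry, up to a constant, on every gradient they generate. The polar update then competes with the best update that knows all the inputs, whatever the frequencies, residuals, radial law and curvature profile. The guarantees on the gain persist for any ambiguity set that contains $\mathcal P(\X)$, since enlarging the set leaves the cost of a polar step unchanged and cannot lower any other cost.

Once the samples span the matrix space, a large singular value may come from one sample or from a weak pattern shared by many. The first calls for a short step and the second for a long one. Theorem~\ref{thm:necessity}(b) shows that a uniform guarantee then requires information beyond the gradient.

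\paragraph{Scope and future directions.}
Like \cite{su,xu,zeng}, this paper concerns a one-step surrogate and gives no convergence rate for training. The coefficients are unrestricted, but the backpropagated directions are isotropic and independent of the inputs. Trained networks violate this assumption, and their activations often have low stable rank \cite{davis}. Theorem~\ref{thm:fixed} allows any input law, at the price of a constant $\gamma$ that may be small. The results that are uniform over all gradients use uniform inputs.

Two quantitative questions remain open. For tall layers we prove the lower bound $8/(3\pi)$ but do not identify the exact constant. When $N/(mn)\to1-\delta$, we place the worst-case efficiency between $c^{1/\delta}$ and $\sqrt\delta+o(1)$. This locates the threshold but does not determine the curve leading to it.

\begin{thebibliography}{99}
\bibitem{bks} A.~S. Bandeira, C.~Kennedy and A.~Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. \emph{Math. Program.} 160, 2016.
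\bibitem{bernstein} J.~Bernstein and L.~Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.
\bibitem{davis} D.~Davis and D.~Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
\bibitem{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{kashin} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem{kim} J.~Kim, E.~Nichani, D.~Wu, A.~Bietti and J.~D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.
\bibitem{kkm} F.~Krahmer, C.~K\"ummerle and O.~Melnyk. On the robustness of noise-blind low-rank recovery from rank-one measurements. arXiv:2010.12402, 2020.
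\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{liu} J.~Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.
\bibitem{montgomery} S.~J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.} 109, 1990.
\bibitem{pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{rv} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 2008.
\bibitem{silverstein} J.~W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} 55, 1995.
\bibitem{su} W.~Su. Isotropic curvature model for understanding deep learning optimization: Is gradient orthogonalization optimal? arXiv:2511.00674, 2025.
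\bibitem{sukochev} F.~Sukochev and D.~Zanin. Johnson--Schechtman inequalities in the free probability theory. \emph{J. Funct. Anal.} 263, 2012.
\bibitem{szarek} S.~J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. \emph{Bull. Acad. Polon. Sci.} 26, 1978.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xu} A.~Xu. When is Muon optimal? Radial fragility and minimax geometry. arXiv:2610.21549, 2026.
\bibitem{yang} G.~Yang, J.~B. Simon and J.~Bernstein. A spectral condition for feature learning. arXiv:2310.17813, 2023.
\bibitem{zeng} S.~Zeng. Gradient orthogonalization: Optimality thresholds and one-step gain gaps. arXiv:2611.35745, 2026.
\end{thebibliography}

\end{document}
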